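# THE RANDOM SYMMETRIC TRAVELING-SALESMAN PROBLEM IN QUASI-POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

Let the edge costs of the complete undirected graph on $n$ vertices be independent, and either all uniform on $[0,1]$ or all exponential with mean 1. We give a randomized branch-and-bound procedure that always returns an optimum tour and, with probability tending to one, runs in time $\exp((\log n)^{O(1)})$. For the same distributions, and with probability tending to one, the Held–Karp bound strengthened by the blossom inequalities is within $n^{-3/2}(\log n)^{O(1)}$ of the cost of an optimum tour.

## 0. Introduction

Held and Karp [10] combined their lower bound [9] with branch-and-bound. The search trees were very small on the instances they tried, including those with independent random costs. We ask whether exact solution remains easy as random instances grow.

For asymmetric costs the question has been answered. Karp [14] showed that the assignment bound is asymptotically exact. Frieze and Sorkin [8] obtained an exact algorithm running in time $\exp(n^{1/2+o(1)})$, and D'Ambrosio [4] has recently obtained polynomial expected time. These results use the integrality of the assignment problem and the invariance of the cost distribution under permutations of the columns. The symmetric problem has neither property.

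In the symmetric case, Frieze [7] proved that the optimum tour and the optimum 2-factor differ in cost by $o(1)$, and Wästlund [16] found their limit. Frieze [6] gave a fast exact algorithm for integer costs with a range of size $o(n/\log\log n)$. Bell and Frieze [3] raised the possibility that branch-and-bound is efficient for continuous symmetric costs. For that model we know of no published bound better than the worst-case bound $2^{o(n)}$ [12].

The present paper gives a quasi-polynomial bound, with high probability, for independent uniform or exponential costs (theorem 2). It follows that optimality has a branch-and-bound proof of quasi-polynomial size using Held–Karp bounds. We also bound the gap of the relaxation with subtour and blossom inequalities (theorem 3). We do not prove a polynomial bound or a bound on expected time, and our branching rule is not that of [10]. The powers of $\log n$ are large.

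The proof fixes an optimal dual solution of the fractional 2-factor problem by a sequence of ascent steps. The outcome has an explicit distribution, which changes little when a few edges are rearranged. From this we obtain a lower bound, a tour that nearly attains it, and a count of the solutions that lie between the two.

Several ingredients have antecedents. Conditioning on an optimal basis is used in [3], whose main claim has since been withdrawn (see [4]) and is not used here. Our margins are the moats of [13], applied to subtours and to Edmonds' blossoms [5]. The scale $n^{-3/2}$ is suggested by the heuristics of [1] and [11]. Lemma 12 is in the spirit of Kim and Wormald [15].

Throughout, "whp" means with probability $1-o(1)$, and $c$, $C$ are positive constants. The letter $K$ denotes an absolute power of $\log n$, which may increase from line to line. The notation $\tilde O$ hides powers of $\log n$ that may also depend on the parameters already chosen in section 4.

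## 1. The fractional 2-factor problem

We multiply costs by $n$, and until section 6 we work in a multigraph. The costs of the edges joining each pair of distinct vertices form a Poisson process of rate $1/n$ on $[0,\infty)$. The cheapest edges form an exponential instance, and the others do not affect the cost $C^*$ of an optimum tour.

Let $x$ be the solution, almost surely unique, of

$$\text{Minimize } c\cdot x \quad\text{subject to}\quad x(\delta(v))=2,\quad 0\le x_e\le 1. \tag{P}$$

The vertices of (P) are half-integral, and their fractional edges form disjoint cycles of odd length [2]. An edge is *full*, *half* or *empty* according as $x_e$ is $1$, $\frac12$ or $0$. An *odd cycle* will mean a cycle of half edges, and a *subtour* a cycle of full edges. A *full path* is a path of full edges. Each vertex of an odd cycle meets one full edge, its *tooth*. The number of odd cycles is even.

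For a vector $\pi$ and an edge $e=uv$, put $r_e=c_e-\pi_u-\pi_v$ if $e$ is not full, and $r_e=\pi_u+\pi_v-c_e$ if it is. The set $Q$ of optimal dual solutions is defined by $r_e\ge0$, with equality on half edges. For $\pi\in Q$ and feasible $x'$,

$$c\cdot x'=c\cdot x+\sum_e r_e\,|x'_e-x_e|. \tag{1}$$

**Lemma 1:**
Let $\Lambda=C\log^2 n$. The following event $\mathcal G$ has probability $1-O(n^{-10})$. Each vertex meets two empty edges of cost $O(\log n)$, and each $\pi\in Q$ satisfies $\max|\pi_v|\le\Lambda$ and $\sum(\pi_v)_+=O(n\log\log n)$.

*Proof:*
Let $d$ be a large multiple of $\log n$. By the Chernoff and union bounds we may assume the following.

(i) Every set $A$ with $|A|\le n/10$ has at least $5|A|$ neighbors along edges of cost at most $d$.

(ii) For $t=1,2,4,\ldots\le n$, any sets with $|A|\ge Cn/t$ and $|B|\ge n/2$ are joined by more than $2n$ edges of cost below $t$.

A vertex meets at most three nonempty edges, so (i) gives the first assertion.

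For $t>0$ let $H_t=\{\pi_v\ge t\}$ and $L_t=\{\pi_v\le -t\}$. Nonempty edges at $L_t$ lead into $H_t$, so the degree equations give $|L_t|\le|H_t|$. Thus at least $n/2$ vertices have $\pi_v\ge0$, and (ii) gives $|H_t|=O(n/t)$.

Empty edges of cost at most $d$ at $H_t$ lead into $L_{t-d}$. For $t\ge 2d$, (i) therefore gives $|H_{t-d}|\ge2|H_t|$. Hence $H_\Lambda$ and $L_\Lambda$ are empty. Summing $t|H_t|$ over powers of two completes the proof.

## 2. An ascent method and the distribution of its outcome

A *program* builds a set $S$ of *selected* edges, initially the half edges. The ends of selected edges are *pinned*. Each edge has a *margin* $\mu_e$, initially zero. A vector $\pi$ is *admissible* if $r_e\ge\mu_e$ for all $e$, with equality on $S$. There are three kinds of step.

- **down**$(v)$ minimizes $\pi_v$ over the admissible vectors.
- **up**$(v)$ maximizes it.
- **squeeze**$(A)$ introduces a variable $y$ and *charges* each end in $A$ of each unselected empty edge, adding $y$ to the margin for each charged end. If $A$ is a single odd cycle, its teeth are charged in the same way. Then $y$ is made as large as the existence of an admissible vector permits.

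Each step is a linear program, almost surely nondegenerate. We select the edges with positive multipliers. At each unpinned vertex other than $v$, the multipliers of the full and empty edges balance.

Consequently, for unpinned $v$, an up or down step selects a *trail*. This starts at $v$, alternates between full and empty edges, and ends on reaching a pinned vertex or on closing a cycle of odd length. Its first edge is full for down and empty for up. A squeeze of a pinned set selects such a trail beginning with a charged edge.

If a squeeze selects an even cycle with no pinned vertex, we append down$(v)$ for the least vertex $v$ of $A$ on that cycle. After each step the equations on $S$ then form a nonsingular square system for the $y$'s and the pinned values $\pi_v$.

We *complete* a program by performing up$(1),\ldots,$ up$(n)$. Which sequences of trails can form a completion depends only on the set already pinned. Full edges that are never selected are *frozen*. We shall use three facts.

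(a) A newly pinned vertex receives both a full and an empty selected edge, unless it is the vertex $v$ of an up or down step.

(b) Call the components formed by the selected full edges *strands*. A trail beginning with an empty edge never joins two strands or closes a cycle of full edges. So, if all remaining steps select such trails, any full path of currently unselected edges between currently pinned vertices will contain a frozen edge.

(c) At most half the edges of a completion are full. Counting degrees, there are at least $(n-n_0)/2$ frozen edges, where $n_0$ is the number of vertices whose full edges were all selected before the completion.

The *record* $\Gamma$ of a completed program lists the edges selected at each step and the frozen edges, with their ends and values but not their costs. A proposed record is *valid* if its values satisfy the degree equations and its steps follow the program with multipliers of the right signs. This is a combinatorial condition.

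Let $\rho_v$ be $\pi_v$ plus the $y$'s of the squeezed sets containing $v$. A valid record occurs exactly when, for some $\pi$ and some $y>0$,

- the selected edges have $r_e=\mu_e$;
- the frozen edges have $r_e>\mu_e$;
- every other edge $uv$ costs more than $\rho_u+\rho_v$.

Indeed, margins only grow, so these conditions make each step feasible, and the multipliers make it optimal. The Mecke formula for Poisson processes gives

$$\Pr(\Gamma)=\frac{J(\Gamma)}{a(\Gamma)}\,n^{-|\Gamma|}\,\omega(\Gamma), \tag{2}$$

$$\omega(\Gamma)=\int\prod_{e\text{ selected}}\mathbf 1[c_e\ge0]\prod_{uv\text{ frozen}}(\pi_u+\pi_v-\mu_{uv})_+\;\exp\Big(-\frac1n\sum_{u<v}(\rho_u+\rho_v)_+\Big)\,d\pi\,dy .$$

Here $|\Gamma|$ is the number of edges, and $a(\Gamma)$ has a factor 2 for each pair of parallel frozen edges. The Jacobian $J(\Gamma)$ is that of the map from $(\pi,y)$ to the selected costs. It is a product over the odd cycles and the steps, to which an odd cycle or a trail contributes 1 or 2.

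Call $(\pi,y)$ *tame* if all $|\pi_v|,|\rho_v|\le C\Lambda$ and $\sum(\rho_v)_+\le Cn\log\log n$. Let $\omega^*$ be the integral over tame values. We shall use only programs whose outcomes are tame on $\mathcal G$.

**Lemma 2:**
Let $\Gamma'$ arise from $\Gamma$ by deleting and adding at most $j$ edges, with the same squeezed sets and the same charges on retained edges. Suppose each added edge either avoids the squeezed sets, or is empty and charged by every squeeze at its ends. Then $\omega^*(\Gamma)\le K^j\omega(\Gamma')$.

*Proof:*
The factors of deleted edges are $O(\Lambda)$. At each end $v$ of an added edge with $\rho_v<2$, raise $\pi_v$ so that the range $[-C\Lambda,2]$ of $\rho_v$ is mapped affinely onto $[2,3]$. For each such vertex the map is at most two-to-one and contracts volume by $O(\Lambda)$. It decreases the exponential by at most a factor $e^{O(\log\log n)}$. No factor of a retained edge decreases, and the factors of added edges become at least 1.

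We call the following use of lemma 2 *switching*. Suppose each record in a family can be changed in at least $f$ ways into a valid record. Suppose each change affects $O(1)$ edges, preserves $|\Gamma|$, and alters $J/a$ by a bounded factor. If no record is produced more than $g$ times, then the family has probability at most $Kg/f$ on $\mathcal G$.

**Lemma 3:**
Condition on $x$ and on the edges selected before a step which is either up$(v)$ or a squeeze of a pinned set $A$ that charges no teeth. Let $\tau$ be a possible initial part of the trail, ending at $a$. For any vertex $b$ and any pinned $z\ne a$,

$$\Pr(\text{the trail begins with }\tau\text{ and an empty edge }ab;\ \mathcal G)\le K\Pr(\text{the trail is }\tau\text{ and an empty edge }az).$$

For a squeeze, the first vertex of $\tau$ may be replaced on the right by any vertex of $A$ other than $z$.

*Proof:*
Complete the program after this step. Replace $ab$ by $az$, and change the first edge if required. The rest of the old trail, if any, is then a valid trail for an additional step down$(b)$. The same vertices are pinned afterwards, so the same completions are valid. Only empty edges have changed. Apply lemma 2, and sum over the rest of the trail and the completion.

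## 3. The size of the selected set

Let $F$ be a multigraph on a set $U$ of $s$ vertices, with values on its edges and no isolated vertex. We regard $F$ as selected and as containing all the half edges. Put $d_v=2-x(\delta_F(v))$. Let $b$ be the number of vertices with $d_v=2$, and let

$$\nu=\#\{\text{components of }F\}+\sum_v|\deg_Fv-2|+\#\{v:d_v\ne1\}.$$

Let $W(F)$ be the sum of (2) over all completions and all choices of frozen edges. In this sum there are no squeezes, $\omega^*$ replaces $\omega$, and $J$ includes only the factors of the completion. The next lemma bounds $W(F)$ for all shapes of $F$ at once.

**Lemma 4:**
If $s\ge2b+500$ and at most $n/10$ vertices have $d_v=0$, then

$$n(n-1)\cdots(n-s+1)\,W(F)\le n^{\,s-|F|+b+3}\,K^{\nu}\exp(-s^2/Kn).$$

This remains true if the conditions $c_e\ge0$ are waived for $\nu$ edges of $F$.

*Proof:*
First pair off the vertices with $d_v=0$. For each pair $u,v$, replace some frozen edge $pq$ by $up$ and $vq$, so that now $d_u=d_v=1$. A vertex left over is joined to both $p$ and $q$, and then has $d_v=2$. By (c) there are at least $n/3$ choices each time, which pays for the factor $1/n$ of the additional edge. The operation can be reversed in a bounded number of ways. There are now $b'\le b+1$ vertices with $d_v=2$. The other $s'\ge s/2$ have $d_v=1$, and $s'$ is even by the degree equations.

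Fix $1\le j\le s/40$. A *standard graph* consists of the following parts.

- Two odd cycles, one of them a triangle.
- $b'$ leaves joined to one vertex of the triangle by empty edges.
- $j$ alternating paths. Each has an even number, at most $s'/2j$, of new vertices. It starts with a full edge at a leaf and ends with an empty edge on the second cycle.

We require $s$ vertices in all. There are at least $(s^2/Cj)^j$ choices of lengths and points of attachment.

A standard graph is a valid outcome of down steps at its $j$ ordered path leaves, followed by up steps at its other leaves. For each choice of these $j+b'$ vertices the outcomes have total probability at most 1. A labeled standard graph with ordered leaves has at most $12s$ descriptions. So the sum of the probabilities over all descriptions and labelings is at most $12s\,n^{j+b'}$.

Deleting $O(\nu+j)$ edges cuts both $F$ and any standard graph into $O(\nu+j)$ paths of vertices with $d_v=1$, together with isolated vertices. Concatenate the paths of each graph and match the two sequences. This gives a copy of the standard graph on $U$, with the right $d_v$, which differs from $F$ in $O(\nu+j)$ edges apart from their values. The values of selected edges do not appear in $\omega$. By lemma 2, the left side of the asserted inequality is at most

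$$n^{s-|F|}\,K^{\nu+j}\cdot12s\,n^{b'}\,(Cjn/s^2)^j .$$

Take $j=\max(1,\lfloor s^2/Kn\rfloor)$ with a sufficiently large $K$. Edges whose conditions are waived may be treated as deleted.

We also need to count multigraphs on $s$ labeled vertices with $s+t$ edges, $\lambda$ leaves and no isolated vertex. Weight each by the reciprocal of the product of the factorials of its edge multiplicities, as the Mecke formula requires. Their total weight is at most

$$s!\;\frac{2^{t+\lambda}(s+t)^t\,s^{2t+2\lambda}}{\lambda!\,(2t+\lambda)!}. \tag{3}$$

To see this, use the bound $2^{s+t}(s+t)!/\prod_v(\deg v)!$ for each degree sequence, and $d!\ge2(d-2)!$ at the vertices that are not leaves.

**Lemma 5:**
The following hold whp.

(i) There are at most $K$ odd cycles, with at most $K\sqrt n$ vertices in all.

(ii) A given program of $t=\tilde O(1)$ down steps and squeezes pins at most $K\sqrt{tn}$ vertices.

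(iii) If $K\le k=\tilde O(1)$, the steps down$(1),\ldots,$ down$(k)$ pin at least $\sqrt{kn}/K$ vertices.

*Proof:*
(i) There are at most $s!(1+\log n)^j/j!$ unions of $j$ cycles on $s$ labeled vertices. By lemma 4, the probability on $\mathcal G$ of $j$ odd cycles with $s\ge500$ vertices is at most $n^3K^je^{-s^2/Kn}/j!$. Sum over the excluded $j$ and $s$.

(ii) Let $F$ be the selected set. By (a) and (i), $b=0$ and $\nu=O(t+K)$. Use $\rho$ in place of $\pi$ as the variable of integration. Each edge factor of $\omega^*$ is at most its counterpart without squeezes, and integration over $y$ contributes at most $K^t$.

The Jacobian of $F$ is $n^{O(\nu)}$. By (3), so is the number of shapes of $F$, including values and times of selection, since these can be specified along $O(\nu)$ paths. Thus $s$ vertices are pinned with probability at most $n^{O(\nu)}e^{-s^2/Kn}$ on $\mathcal G$.

(iii) Now $|F|=s$, and all $\lambda$ leaves are among $1,\ldots,k$. Average over the labels of these $k$ vertices. By (3) and lemma 4, the probability of size $s$ on $\mathcal G$ is at most

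$$K^k\sum_{\lambda\le k}\frac{(ks^2/n)^\lambda}{\lambda!^2}\Big(\frac sn\Big)^{k-\lambda}.$$

Let $s^2\le kn/K'$, where $K'$ is a large power of $\log n$. A term of the sum is at most $(C/K')^{k/2}$ if $\lambda\ge k/2$, and at most $C^k(s/n)^{k/2}$ otherwise.

## 4. A lower bound on the cost of an optimum tour

We use parameters $k,h,\ell,m,N$, chosen in that order. The numbers $k$, $h$, $\sqrt n/\ell$, $\sqrt n/m$ and $N$ are powers of $\log n$, each sufficiently large in terms of $K$ and the preceding ones.

Independently of the costs, *flag* each vertex with probability $n^{-1/2}$. The flags are held fixed in all switchings. An odd cycle is *short* if it has fewer than $\ell$ vertices. The *defects* $A_1,A_2,\ldots$ are the short odd cycles and the subtours without a flag, in order of their least vertices. Our program has three phases.

1. Perform down$(1),\ldots,$ down$(k)$. Call these vertices *marks*, and the selected set $S_1$.
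2. Treat the defects in turn. If a selected edge other than a half edge meets $A_j$, put $y_j=0$. Otherwise squeeze $A_j$, obtaining $y_j$. Call the selected set $S_2$ and its vertex set $A$.
3. Squeeze $A$ a further $N$ times. Let $Y$ be the sum of the resulting variables.

Put $\kappa_j=2$ for a subtour and $\kappa_j=1$ for an odd cycle, and define

$$\underline C=c\cdot x+\sum_j\kappa_jy_j .$$

Let $X_j(x')$ be the sum of $|x'_e-x_e|$ over all ends in $A_j$ of empty edges, and of teeth if $A_j$ is an odd cycle. With the margins and any admissible $\pi$ at the end of phase 2, (1) becomes

$$c\cdot x'=\underline C+\sum_e(r_e-\mu_e)|x'_e-x_e|+\sum_jy_j\big(X_j(x')-\kappa_j\big). \tag{4}$$

A tour leaves each proper subtour twice, and an odd cycle has no perfect matching. So a tour has $X_j\ge\kappa_j$ for all $j$, and $C^*\ge\underline C$, provided that some vertex is flagged.

By lemma 5 and lemma 6(i) below, the following hold whp, and we assume them from now on.

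- There are at most $2\sqrt n$ flags and at most $K$ defects.
- Each defect has at most $\sqrt n\log n$ vertices.
- Every flagged subtour has more than $h$ edges.
- No mark is on a defect or joined to one by a full edge. This follows by symmetry.
- $\sqrt{kn}/K\le|V(S_1)|\le|A|\le K\sqrt{kn}$.

By (a), only marks can be leaves of $S_2$. Hence the vertices of degree other than 2 have total degree $O(k+K)$.

On $\mathcal G$, each squeezed set meets an unselected empty edge of cost $O(\log n)$ when it is squeezed. So $y_j,Y=O(\Lambda)$, and the outcome is tame wherever we stop and complete the program.

Call a frozen edge *free* if it meets no defect.

**Lemma 6:**
(i) Whp there are at most $K$ subtours.

(ii) Stop the program before phase 1, after it, or after phase 2, and complete it. Let $U,U'$ be sets of at most $u,u'$ pinned vertices, determined by the edges selected before the completion. Consider the full paths from $U$ to $U'$ with at most $h$ edges that contain a frozen edge, required to be free in the third case. Their expected number on $\mathcal G$ is at most $Khuu'/n$.

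(iii) In the first two cases, the expected number on $\mathcal G$ of vertices of $U$ on subtours of length at most $L\le n/10$ is at most $KLu/n$.

*Proof:*
For (ii), let $ab$ be the first such edge on the path. By (c), there are at least $n/10$ such edges $pq$ disjoint from the path. Replace $ab,pq$ by $ap,bq$ or by $aq,bp$, choosing a form that splits off no new subtour. In the third case this preserves the defects. So the record remains valid.

To reverse the change, it suffices to give the two ends of the path, a direction at each, and the distance from the last end to $b$. There are $O(huu')$ possibilities, and (ii) follows by switching.

Without squeezes every subtour contains a frozen edge. For a subtour of exactly $L\le n/10$ edges through a given vertex, the same change has $O(1)$ reversals. This gives (iii). It also bounds the expected number of such subtours by $K/L$, which gives (i).

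**Lemma 7:**
Whp $Y\le\Delta$, where $\Delta=C\Lambda N/\sqrt n$.

*Proof:*
Fix $x$ and the edges selected in the three phases, and suppose that $Y>\Delta$ and $\mathcal G$ holds. Raise $\pi$ by $Y/2$ on $A$, halve the $N$ variables of phase 3, and adjust the selected costs so that their equations still hold. No selected cost decreases, and the conditions on unselected empty edges are unchanged.

At least $\sqrt n/3$ unselected full edges meet $A$. Each costs at most $2\Lambda$ and has gained slack $\Delta/2$, so its cost can be multiplied by $1+\Delta/4\Lambda$. The same edges are selected in the new instance. The map is injective and multiplies measure by at least $2^{-N}(1+\Delta/4\Lambda)^{\sqrt n/3}$, which tends to infinity.

Now complete the whole program. Let each vertex independently pick one of its full edges uniformly at random. A free edge $e=uv$ is *good* if both ends pick it, $\pi_u,\pi_v\ge\frac12$, and $r_e\le1$. Good edges are vertex-disjoint.

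**Lemma 8:**
Whp every full path of $h-2$ edges that meets no defect contains a good edge.

*Proof:*
Strands of $S_2$ have length $O(k+K)$. Afterwards strands do not merge, and a new strand has at most three edges.

An existing strand grows only if a trail enters, by an empty edge, one of the two vertices that continue it. Sum lemma 3 over $\tau$ and over the pinned $z$. When $s$ vertices are pinned, the conditional probability of growth is at most $K/s$ plus the conditional probability that $\mathcal G$ fails.

Each nontrivial step of the completion increases $s$, so whp these bounds sum to at most $K$ over all steps. The Chernoff bound for adapted indicators, with a union bound over the vertices, shows that whp all strands have length $O(k+K)$.

Thus the path contains $H$ disjoint frozen edges, where $H$ is as large a power of $\log n$ as we wish. Suppose none is good, and choose $j=\lceil10\log n\rceil$ of them. Raise their ends as in lemma 2; since $Y\le1$, these ends then have $\pi\ge1$. Require also that the chosen edges be picked and have $r_e\le1$.

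At a cost of a factor $K^j$, exactly the chosen edges among the $H$ are now good. Different choices give disjoint events. So the failure probability for this path is at most $K^j/\binom Hj\le n^{-3}$, and each record has at most $2n$ paths to consider.

Call a vertex of an odd cycle *crowded* if the maximal full path starting with its tooth has at most $h$ edges.

**Lemma 9:**
Whp no vertex of a short odd cycle is crowded, and no half edge has two crowded ends.

*Proof:*
Complete the empty program. By (b), lemma 5(i) and lemma 6(ii), the expected number of crowded vertices is $\tilde O(1)$. On short cycles it is at most $Kh\ell/\sqrt n=o(1)$.

Suppose two crowded vertices are adjacent on a cycle of length at least $\ell$. Exchange the position of one of them with that of another vertex on the cycle. There are at least $\ell/2$ choices, and the set of crowded vertices is unchanged. There are therefore $\tilde O(1)$ reversals, and switching gives probability $\tilde O(1/\ell)$.

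## 5. A tour that nearly attains the bound

The following definitions refer to the end of phase 2. A vertex of $A$ is *lonely* if

- it is not flagged and is on no defect;
- exactly one of its full edges is unselected;
- the full path starting with that edge runs for $h$ edges without meeting a flagged or pinned vertex.

A *bead* is a selected full edge whose ends are lonely, are not marks, and have degree 2 in $S_2$. A *run* is a maximal path of beads joined by selected empty edges.

Each defect meets a selected edge that is not half. We use this to assign *ports*, by any fixed rule depending only on $x$, the flags and the selected full edges and pinned vertices, and on which vertices meet selected empty edges.

- For a subtour, take the two ends of one of its selected edges. Such an edge exists by (a).
- For a short odd cycle, take a vertex of the cycle that meets a selected empty edge. If there is none, take the outer end of a selected tooth.

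By (a) and lemma 9, the ports are distinct and each meets a selected empty edge.

**Lemma 10:**
The following hold whp.

(i) Apart from vertices of short odd cycles, all but $\tilde O(1)$ vertices of $S_1$ are lonely.

(ii) Each selected empty edge at a port leads into a run of at least $2m$ beads.

The bound in (i) does not depend on $m$ or $N$.

*Proof:*
(i) The flags are independent of $x$ and $S_1$. So the expected number of vertices of $S_1$ within $h$ full edges of a flag is $\tilde O(1)$. Lemma 6(iii) gives the same bound for vertices on defective subtours. Only $O(k+K)$ vertices lack an unselected full edge.

There remain vertices whose path meets $A$ within $h$ edges. By (b), this path contains a frozen edge. If that edge is free, apply lemma 6(ii) after phase 2. Otherwise the path ends on a short odd cycle, and (b) and lemma 6(ii) apply after phase 1. Markov's inequality completes the proof.

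(ii) By (i), some run has at least $\sqrt n/\tilde O(1)$ beads. Suppose an empty edge $e$ at a port leads into fewer than $2m$ beads. Remove a block of consecutive beads from the interior of the long run, close the gap with an empty edge, and insert the block into $e$. This can be done in $n/\tilde O(1)$ ways.

An inserted block inherits the multiplier of $e$. Eliminating its variables recovers the equation of $e$, and the same holds at the place of removal. So validity and the Jacobian are preserved. So are $x$, $A$, the beads and the ports.

To reverse the change, choose the edge at the port in $\tilde O(1)$ ways. The length of the block is then known to within $2m$, and its old position can be chosen in $O(|A|)$ ways. Switching gives probability $\tilde O(m/\sqrt n)=o(1)$.

A *link* is a trail selected in phase 3 which has at most $m$ edges, begins and ends with empty edges, and has the following property. Each interior vertex is on no defect, and is more than $h$ full edges away from

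- all flags;
- all vertices pinned before that step;
- all other interior vertices except its mate along the trail.

**Lemma 11:**
Suppose $\tilde O(1)$ pairs $(U,U')$ of disjoint $m$-element subsets of $A$ are specified in terms of $x$, the flags and the first two phases. If $N$ is large enough, whp each pair is joined by a link.

*Proof:*
By lemma 5(ii), phase 3 selects at most $K\sqrt{Nn}$ edges. So at least $N/2$ of its trails have at most $m$ edges.

For an initial part $\tau$ of a trail, let $X(\tau)$ consist of the defects and of all vertices within $h+1$ full edges of a flag, a pinned vertex or a vertex of $\tau$. Then $|X(\tau)|\le Kh\sqrt{Nn}$.

Every trail has a first empty edge leading into $X(\tau)$, where $\tau$ is the part before that edge, since its last empty edge does so. Replace the first vertex of $\tau$ by a vertex of $U$, and redirect this edge into $U'$. If the trail had at most $m$ edges, the result is a link.

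Fix one pair, and let $E_t$ be the event that no link joins it before step $t$. Summing lemma 3 gives, on $\mathcal G$ and within the size bounds,

$$\Pr(E_t,\ \text{trail }t\text{ has at most }m\text{ edges})\le\frac{Kh|A|\sqrt{Nn}}{m^2}\,\Pr(\text{the first such link occurs at step }t).$$

Now sum over $t$. The probability that the pair is never joined is at most $Kh|A|\sqrt n/(m^2\sqrt N)$ on the same event. A large $N$ permits a union bound over the pairs.

We now construct a 2-factor $M$. To *flip* an edge is to change its value from 0 to 1 or from 1 to 0.

At each port take a selected empty edge and the next $m$ beads. The far ends of these beads form an *exit set*. For each odd cycle that is not short, take $m$ lonely vertices on it as an exit set. There is an even number of exit sets. Pair them arbitrarily, and join each pair by a link. Then make the following changes.

1. Flip these links.
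2. Flip the path from each port to the end of its link.
3. Flip the edge of each defective subtour that defined its ports, and each tooth that defined a port.
4. Round each odd cycle. Exactly one of its vertices has gained or lost an edge, so alternating values 0 and 1 around the cycle restore all degrees.

The result is a 2-factor $M$, which differs from $x$ at no more than $K\sqrt n$ vertices.

Next we construct alternating cycles. Put $q=\lceil\log^4n\rceil$ and $L=K\sqrt n\log^3n$. By lemma 10(i) and the choice of $k$, the runs contain $q\lceil L/m\rceil$ disjoint stretches of $3m$ beads which avoid the paths at the ports. Arrange them in $q$ rings of $\lceil L/m\rceil$ stretches.

Within each ring, use a link to join the far end of one of the last $m$ beads of each stretch to the near end of one of the first $m$ beads of the next. This gives disjoint $M$-alternating cycles $Z_1,\ldots,Z_q$, each containing between $L$ and $5L$ edges of $M$. For $I\subseteq\{1,\ldots,q\}$, let $M_I$ result from $M$ by flipping the cycles $Z_i$, $i\in I$.

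Delete the good edges from the support of $x$, and call the components *pieces*. A piece contains an odd cycle, or is a defective subtour, or is a path with a good edge at each end. Whp our construction has the following properties.

(A) Each $M_I$ differs from $x$ only on selected edges, and $c(M_I)\le\underline C+\tilde O(n^{-1/2})$.

(B) Each $M$-edge of each $Z_i$ lies in an unflagged path piece. This piece contains no other vertex of $\bigcup_i Z_i$ and no vertex at which $M$ differs from $x$.

(C) Every cycle of $M$ contains a good edge.

For (A), use (1) with $r_e=\mu_e$ on the changed edges. The edges at defects contribute exactly $\sum\kappa_jy_j$. Each link contributes at most $2Y$, and the other edges contribute nothing.

Property (B) follows from lemma 8 and the definitions of lonely vertices and links.

For (C), note that each empty edge in $M$ has an end that is lonely or interior to a link. From that end, $M$ follows a full path containing a good edge. A cycle of $M$ with no empty edge is either a flagged subtour or contains a half edge. In the latter case, lemma 9 shows that it includes the full path from the tooth of an uncrowded vertex. In both cases lemma 8 applies.

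It remains to show that some $M_I$ is a tour.

**Lemma 12:**
Let a 2-factor with $O(\log n)$ cycles have $j\le n$ disjoint distinguished edges, called slots, at least one on each cycle. Take $O(\log n)$ disjoint abstract cycles alternating between old and new edges, with at least $n^{1/3}$ old edges in each and $j$ in all. Identify the old edges with the slots by a uniformly random bijection, with random orientations, and replace the old edges by the new ones. The probability of obtaining a single cycle lies between $c/\sqrt j$ and $C\sqrt{(\log n)/j}$.

*Proof:*
Deleting the slots leaves $j$ paths. Reveal the identification along one abstract cycle after another, adding new edges as their ends become known. With $i$ slots unused there are $2i$ choices.

Let $\alpha$ be the first end, and $\beta$ the current end, of the abstract cycle being traced. Call an unused slot *looped* if its ends are the two ends of one path. Call a step *exceptional* if it starts an abstract cycle, or if $\alpha$ and $\beta$ are the ends of one path.

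Let $f_i$ be the number of choices that close a cycle prematurely. Ordinarily $f_i=1$, or $f_i=0$ at an exceptional step. At the last step of an abstract cycle other than the final one, $f_i$ can be larger, but is at most 3 plus twice the number of looped slots. The required probability is the expectation of $\prod_i(1-f_i/2i)$ for the process that chooses uniformly among the permitted possibilities.

Initially $O(\log n)$ slots are looped. Closing an abstract cycle creates at most one more. Otherwise, at each step only $O(1)$ choices create a looped slot, or make $\alpha$ and $\beta$ the ends of one path without using up a looped slot.

By the Chernoff bound, with probability $1-n^{-10}$ there are only $O(\log n)$ looped slots and exceptional steps in all. The product is then at least $\frac12\prod_{i\le j}(1-1/2i)$, because the abstract cycles other than the final one close when $i\ge n^{1/3}$. It is at most $\prod_{C\log n<i\le j}(1-1/2i)$.

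**Theorem 1:**
In the Poisson multigraph, whp $\underline C\le C^*\le\underline C+\tilde O(n^{-1/2})$.

*Proof:*
Condition on the flags, the defects, the selected edges, $\pi$, $y$, the frozen edges that are not good, and the set of ends of good edges. Each good edge contributes the same factor $1/n$ to the density, whatever its ends. So their pairing is uniform, subject only to creating no subtour made entirely of unflagged path pieces.

Properties (A)–(C) and the size bounds do not depend on this pairing. Whp a system $M,Z_1,\ldots,Z_q$ with these properties exists, and we choose one using only the conditioned data.

The pairing can be generated as follows. First pair uniformly the ends belonging to flagged path pieces and to pieces with odd cycles. Then insert the unflagged path pieces one at a time, each into a uniformly chosen good edge with a random orientation.

The restriction on the pairing has probability at least $\prod_{i\le n}2i/(2i+1)\ge c/\sqrt n$. Under an unrestricted pairing, the number of cycles of $M_I$ is a sum of independent indicators with means $1/(2i-1)$. So for each fixed $I$, the probability that $M_I$ has more than $C\log n$ cycles is at most $n^{-20}$.

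Insert first the pieces at which $M$ differs from $x$, and call the result the *base*. It has at most $K\sqrt n$ good edges. Give these edges independent exponential lengths of mean 1. Inserting the pieces in (B) is then equivalent to placing them independently and uniformly along the total length, with random orientations. The remaining pieces only subdivide edges, and may be ignored.

Put $a=\lceil\log n\rceil$, and let $I,I'$ range over the $a$-element subsets of $\{1,\ldots,q\}$. Condition on the base and the lengths. Whp the following hold.

- $M$ has $O(\log n)$ cycles, each of length at least $\log^{-2}n$ by (C).
- The total length is at most $K\sqrt n$.
- The conditional probability that $M_{I\cap I'}$ has more than $C\log n$ cycles, averaged over $I,I'$, is at most $n^{-10}$.

By the choice of $L$, the pieces belonging to $I$ meet every cycle of $M$ with probability at least $\frac12$. Given their unlabeled positions, lemma 12 applies. Thus $M_I$ is a tour with probability $p_I\ge c/\sqrt{aL}$. The number $T$ of tours among the $M_I$ satisfies $ET\ge c(q/a)^a/\sqrt{aL}\to\infty$.

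For disjoint $I,I'$ the two events are independent. For distinct overlapping sets, condition on the positions of the pieces of $I$, and apply lemma 12 to $M_{I\cap I'}$ and the cycles indexed by $I'\setminus I$. Apart from the exceptional event above, both are tours with probability at most $Cp_I\sqrt{(\log n)/L}$.

A given $I$ overlaps a fraction at most $a^2/q$ of the sets $I'$. Hence

$$\frac{\operatorname{Var}T}{(ET)^2}\le\frac1{ET}+\frac{Ca^2}{q}\sqrt{a\log n}+o(1)=o(1).$$

Whp some $M_I$ is a tour, and (A) gives the theorem.

## 6. The branch-and-bound procedure

We first count the solutions that are nearly optimal outside a few specified edges.

**Lemma 13:**
Given $p=\tilde O(1)$ and $\delta=\tilde O(n^{-1/2})$, there is $t=\tilde O(1)$ such that whp the following holds. For every set $E_0$ of at most $p$ edges and every assignment of values to them, at most $3^t$ vertices $x'$ of (P) have those values and satisfy

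$$\min_{\pi\in Q}\ \sum_{e\notin E_0}r_e|x'_e-x_e|\le\delta. \tag{5}$$

*Proof:*
We may take $p\ge K$. By (1), the sum in (5) differs by a constant from a linear function of $\pi$ at the ends of $E_0$. This function is the same for all the $x'$ in question. Minimize it over $Q$, and select the edges with positive multipliers. Perform down steps at the ends of $E_0$, and at $O(p)$ further vertices if necessary, so that at least $4p+502$ vertices are pinned. Call all these $O(p)$ vertices *special*.

Let $E_1$ be the set of full or empty edges outside $E_0$ on which some such $x'$ differs from $x$. Each of them has $r_e\le2\delta$ for every admissible $\pi$. An unpinned vertex that meets $E_1$ meets both a full and an empty edge of $E_1$.

We enlarge a graph $F$, consisting of the selected edges and some *extra* edges, by two rules.

1. If an edge $e\in E_1\setminus F$ has a pinned end, make it extra. If its other end $v$ is unpinned, perform down$(v)$ when $e$ is empty and up$(v)$ when $e$ is full. The trail does not contain $e$.
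2. If rule 1 does not apply and $E_1\not\subseteq F$, take the down trail of an unpinned vertex meeting $E_1$. Let $u$ be its last unpinned vertex that meets $E_1$, looking no further than the first vertex of its cycle if it has one. Select only the part from $u$ onward.

In rule 2, either $u$ is a leaf with two edges of $E_1$ outside the trail, or it has two trail edges of one kind and an edge of $E_1$ of the other kind. So rule 1 applies next, and $u$ reaches degree at least 3 before rule 2 is used again.

Suppose the process ends with fewer than $t$ extra edges. The selected edges have independent columns in the degree equations. So $x'$ is determined by its values on $E_0$ and on the extra edges, as required.

Otherwise stop at $t$ extra edges, and declare the latest vertex $u$ special. Then $F$ has $s$ vertices and $s+t$ edges, and $\nu=O(t+p)$. Its leaves, its vertices with $d_v=2$, and its degree-2 vertices at which a path of full and empty edges fails to alternate are all special. Each extra edge has an end that is special or has degree at least 3. Given the graph and the special vertices, the values and the extra edges can therefore be chosen in $C^{t+p}$ ways.

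An extra edge has reduced cost in $[0,2\delta]$, and so contributes at most $2\delta$ to the integral in (2). By (3) and lemma 4, the expected number of such graphs on $\mathcal G$ is at most

$$n^{O(p)}\sum_s\left(\frac{K\delta\,(s+t)s^2}{n\,t^2}\right)^te^{-s^2/Kn}\ \le\ n^{O(p)}\left(K\delta\sqrt{n/t}\right)^t .$$

This count covers every choice of $E_0$ at once. It is $o(1)$ for $t=K(n\delta^2+p)$, with $K$ sufficiently large.

The procedure is as follows. Its input is a symmetric cost matrix.

1. Multiply the costs by $n$. Add a parallel copy of each edge, whose cost is larger by an independent exponential variable of mean $n$. Solve (P), and stop if $x$ is a tour.
2. For each subtour of $x$, choose one edge and exclude it. For each odd cycle, choose an incident edge that is not half and fix it at the opposite value. Each consistent set of choices defines an *initial subproblem*, whose bound is the value of (P) with these variables fixed.
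3. Take a subproblem of least bound, and stop if its solution is a tour. If the solution has a fractional edge, branch by including or excluding that edge. Otherwise take a subtour $e_1,\ldots,e_j$ and create $j$ subproblems, the $i$-th including $e_1,\ldots,e_{i-1}$ and excluding $e_i$. Discard infeasible subproblems and repeat this step.

The subproblems always cover all tours, so the procedure returns an optimum tour. Each bound is a minimum-cost flow computation on the bipartite double cover. We count arithmetic operations on real numbers at unit cost.

**Theorem 2:**
Let the costs be independent, and either all uniform on $[0,1]$ or all exponential with mean 1. Whp, over the costs and the random choices in step 1, the procedure creates $\exp((\log n)^{O(1)})$ subproblems and runs in time $\exp((\log n)^{O(1)})$.

*Proof:*
For exponential costs, step 1 produces the two cheapest edges of each pair in the Poisson multigraph. These are the only edges that $x$ can use. By lemmas 5(i) and 6(i), there are at most $n^K$ initial subproblems. Every feasible point of each has $X_j\ge\kappa_j$ for all defects.

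Let $x'$ be the solution of a subproblem taken in step 3. It is a vertex of (P) with $c\cdot x'\le C^*$. By theorem 1, $C^*-\underline C\le\varepsilon$ for some $\varepsilon=\tilde O(n^{-1/2})$.

All terms of the two sums in (4) are nonnegative, and $X_j(x')$ is a multiple of $\frac12$. So $y_j>2\varepsilon$ forces $X_j(x')=\kappa_j$, and then at most four edges contribute to $X_j(x')$. Let $E_0$ consist of these edges, for all such $j$. By (4),

$$\sum_{e\notin E_0}r_e|x'_e-x_e|\le\varepsilon+\sum_{j:\,y_j\le2\varepsilon}\kappa_jy_j\le K\varepsilon .$$

There are $n^K$ choices of $E_0$ and its values. Lemma 13 therefore leaves $\exp(\tilde O(1))$ possibilities for $x'$.

Below one initial subproblem no solution occurs twice, since children are disjoint and exclude the solution of their parent. Each branching creates at most $n$ children. This proves the exponential case.

For uniform costs, truncate the scaled costs at $C\Lambda$. The squared Hellinger distance between the truncated uniform and exponential laws is $O(\Lambda^3/n^3)$ per edge. So the two instances can be coupled to agree whp on all edges of cost at most $C\Lambda$. For large $C$, every other edge has $r_e-\mu_e>2\varepsilon$. By (4), such edges occur in none of the solutions considered, and the conclusions transfer.

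Restrict the final subproblems to the original edges. Their Held–Karp bounds are at least their bounds from (P), because the Held–Karp bound is the value of (P) with the subtour constraints added [9]. For these distributions, therefore, optimality whp has a proof by inclusion and exclusion of edges, using Held–Karp bounds, with $\exp((\log n)^{O(1)})$ subproblems.

**Theorem 3:**
Let the costs be as in theorem 2, without rescaling. Add to the subtour linear program the blossom inequalities

$$\sum_{e\in\delta(U)\setminus T}x_e+\sum_{e\in T}(1-x_e)\ge1\qquad(T\subseteq\delta(U),\ |T|\text{ odd}).$$

Whp its value is within $n^{-3/2}(\log n)^{O(1)}$ of the cost of an optimum tour.

*Proof:*
Regard a feasible point $x'$ as a point of (P) that vanishes on the added copies. The subtour constraints give $X_j(x')\ge2$ for each defective subtour.

By lemma 9, the teeth of a short odd cycle all leave it, and their number is odd. If one of them is an added copy, then $X_j(x')\ge1$ at once. Otherwise this is the blossom inequality for the cycle and its teeth.

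By (4), $c\cdot x'\ge\underline C$. Apply theorem 1 and divide by $n$, using the coupling above for uniform costs.
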